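# A Fixed-Parameter Scheme for Column-Row Based Weighted Low-Rank Approximation, with Low-Rank Weights of Polynomial Range or Structured Missing Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $m\times n$ matrices $A$ and $W$, weighted low-rank approximation asks for a matrix $L$ of rank at most $k$ that minimizes $\|W\circ(A-L)\|_F^2$. The SVD does not solve this problem. For weights of rank $r$, the known approximation scheme takes time $(mn)^{O(k^2r/\varepsilon)}$.

Suppose that the nonzero weights have absolute values in $[1,\Delta]$. We give a randomized algorithm that, for any $\zeta>0$, finds $L$ of rank at most $k$ with

$$\|W\circ(A-L)\|_F^2\le(1+\varepsilon)\,\mathrm{OPT}+\zeta .$$

It uses $mn\,(\log 4mn\Delta)^{\mathrm{poly}(kr/\varepsilon)}$ arithmetic operations, times a polynomial in the bit length of the entries and of $\zeta$. For polynomially bounded $\Delta$ this is a fixed-parameter scheme, and it is nearly linear in $mn$ for fixed $k,r,\varepsilon$. The output is expressed in terms of $O(kr\log(2kr)+kr/\varepsilon)$ actual columns and rows of $A$ and their weights.

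The result extends to matrices with missing entries, with one more parameter: the order of the largest triangular submatrix of the observation pattern. The dependence on this parameter is worse. The extension covers, for example, all patterns in which no $p\times p$ block is entirely missing, for fixed $p$. It needs no incoherence or randomness assumption.

Finally, a restriction on $\Delta$ is necessary. With exponentially large weights, even an exponentially large approximation factor is W[1]-hard in $k+r$.

## 1 Introduction

### 1.1 Overview

The entries of a data matrix are seldom equally reliable, and some may never have been measured. This is modeled by a weight matrix $W$ and the objective

$$\mathrm{cost}(L)=\|W\circ(A-L)\|_F^2=\sum_{i,j}W_{ij}^2(A_{ij}-L_{ij})^2,\qquad \mathrm{OPT}=\inf_{\mathrm{rank}(L)\le k}\mathrm{cost}(L).$$

Here $\circ$ is the entrywise product, and a zero weight marks a missing entry. The problem is NP-hard even for $k=1$ [13].

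For uniform weights, Drineas, Mahoney and Muthukrishnan [7] showed how to find a few actual columns and rows of $A$ that give a relative-error approximation $CUR$. They replaced exhaustive search with sampling according to the top singular subspace. Their motivation was that singular vectors are hard to interpret, and they remarked that weighted approximations share this defect.

Their method does not apply directly to weights. There is no SVD from which to compute probabilities, and each row measures its error in a different norm. In this paper we develop an iterated form of subspace sampling that handles both difficulties for two broad classes of weights.

### 1.2 Problems and Our Main Results

Write $L=XY$. Let $x_i\in\mathbb R^k$ be the rows of $X$ and $y_j\in\mathbb R^k$ the columns of $Y$. We say that $Y$ is *based on $c$ rows* if there are indices $i_1,\dots,i_c$, vectors $\xi_1,\dots,\xi_c\in\mathbb R^k$, and positive numbers $\omega_1,\dots,\omega_c,\lambda$ such that, for every $j$,

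$$y_j=\Big(\lambda I+\sum_{a=1}^c\omega_aW_{i_aj}^2\,\xi_a\xi_a^T\Big)^{-1}\sum_{a=1}^c\omega_aW_{i_aj}^2A_{i_aj}\,\xi_a .\tag{1}$$

We define "$X$ is based on $c$ columns" symmetrically. If both hold, $L$ is *based on $c$ columns and rows*.

In that case $L_{ij}=C_{(i)}U_{ij}R^{(j)}$. Here $C_{(i)}$ lists the entries of row $i$ in the chosen columns, and $R^{(j)}$ lists the entries of column $j$ in the chosen rows. The matrix $U_{ij}$ is determined by the weights of these $2c$ entries and by $O(ck)$ stored numbers. For uniform weights it does not depend on $i,j$, and we recover $CUR$.

The inputs are rational, and $b$ bounds the bit length of each input number, including $\zeta$. Running times count arithmetic operations. The bit complexity is bounded by a fixed polynomial in the stated running time. Throughout,

$$\Lambda=\log_2(4mn\Delta).$$

**Weights of low rank.** Our first result is the following.

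**Theorem 1** *Let $W$ have rank at most $r$, with all nonzero entries of absolute value in $[1,\Delta]$. Let $\varepsilon,\delta\in(0,1]$ and $\zeta>0$. There is a randomized algorithm that, for any $A$ and $k$, runs in time $mn\,b^{O(1)}\Lambda^{\mathrm{poly}(kr/\varepsilon)}\log(2/\delta)$ and, with probability at least $1-\delta$, returns $L$ of rank at most $k$ with*

$$\mathrm{cost}(L)\le(1+\varepsilon)\,\mathrm{OPT}+\zeta .\tag{2}$$

*The matrix $L$ is based on $c=O(kr\log(2kr)+kr/\varepsilon)$ columns and rows.*

The term $\zeta$ cannot be omitted in general. For $k=1$, the partial matrix $\left(\begin{smallmatrix}0&1\\1&?\end{smallmatrix}\right)$ has $\mathrm{OPT}=0$ and no solution of cost $0$. The time is polynomial in $\log(1/\zeta)$, and when $\mathrm{OPT}>0$ any $\zeta\le\varepsilon\,\mathrm{OPT}$ gives purely relative error. If $\Delta\le(mn)^{O(1)}$ and $\delta$ is constant, the time is at most $2^{\mathrm{poly}(kr/\varepsilon)}(mn)^{1.01}b^{O(1)}$.

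The closest earlier work is that of Razenshteyn, Song and Woodruff [18]. They approximate $n\times n$ instances with rank-$r$ weights in time $n^{O(k^2r/\varepsilon)}$. They obtain fixed-parameter running times when $W$ has only $r$ distinct columns. Ban, Woodruff and Zhang [2] study a regularized objective and improve the running time under further assumptions, such as small nonnegative rank. Small ordinary rank is a weaker condition. For instance, $W_{ij}=(i-j)^2$ has rank three, but all its rows have different zero patterns, so they cannot be rounded to a few types.

Woodruff and Yasuda [22] give a polynomial-time method, including a column-based version. Its output is the entrywise quotient of a low-rank matrix by $W$, and it need not have low rank.

To our knowledge, Theorem 1 is the first fixed-parameter scheme for all low-rank weights of polynomial range. The existence of a short description of a good solution is due to [18], and its column-row form follows by combining [18] and [7]. The new content of Theorem 1 is the running time.

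**Missing entries.** Natural $0/1$ masks, such as the one that omits only the diagonal, have full rank. The *triangular rank* of $M\in\{0,1\}^{m\times n}$ is the largest $t$ for which there are rows $i_1,\dots,i_t$ and columns $j_1,\dots,j_t$ with

$$M_{i_aj_a}=1\quad\text{for all }a,\qquad M_{i_aj_{a'}}=0\quad\text{for all }a<a'.$$

This parameter also appears as visible rank [1] and as the semi-ladder index [10]. The following bounds are immediate from the definition.

- If no $p\times p$ submatrix is entirely missing, then $t\le 2p-1$.
- If every row misses at most $p$ entries, then $t\le p+1$.
- If the missing entries form disjoint diagonal blocks of any sizes, then $t\le2$.
- If the missing entries are the zeros of a rank-$p$ matrix over any field, then $t\le p$.

**Theorem 2** *Let $W=V\circ M$ be given by its two factors. Suppose that $V$ has rank at most $r$ and nonzero entries of absolute value in $[1,\Delta]$, and that $M$ has triangular rank at most $t$. Then the conclusion of Theorem 1 holds with $c=(2krt)^{O(t)}/\varepsilon$ and running time $mn\,b^{O(1)}\Lambda^{\mathrm{poly}(c)}\log(2/\delta)$.*

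Taking $V$ to be all ones gives a fixed-parameter approximation scheme, with parameters $k,t,\varepsilon$, for least-squares matrix completion on arbitrary data.

For structured masks, Musco, Musco and Woodruff [16] obtain polynomial time, but with rank larger than $k$ and an additive error proportional to the squared norm of the data. The CUR guarantees of [23] for partially observed matrices concern random observations. For $k$-means clustering with few missing entries per point, approximation schemes and coresets are known [9, 5].

**The range of the weights.** One might expect the dependence on $\Delta$ to be an artifact of the proof. Our last result shows that it is not.

**Theorem 3** *Consider instances with $A\in\{0,1\}^{m\times(k+2)}$ and positive integer weights at most $2^{O(m^2)}$. In particular, $\mathrm{rank}(W)\le k+2$. Finding $L$ of rank at most $k$ with $\mathrm{cost}(L)\le2^m\,\mathrm{OPT}+1$ is W[1]-hard with parameter $k$. Under the randomized Exponential Time Hypothesis, no randomized algorithm does so in time $f(k)\,m^{o(k)}$, for any computable $f$.*

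Under this hypothesis, the exponent of $\Lambda$ in Theorem 1 therefore cannot be $o(k)$ when $r=k+2$. The earlier conditional lower bound of $2^{\Omega(r)}$ in [18] does not exclude fixed-parameter algorithms.

### 1.3 Technical Overview of Our Analysis

**Random Sampling Method.** We sample each row according to an upper bound on its *sensitivity* [15, 11], that is, on its share of the cost under any right factor $Y$. Following Varadarajan and Xiao [21], it suffices to bound sensitivities after replacing $A$ by an approximate solution. For uniform weights, the leverage scores of that solution do the job.

With weights, $Y$ can place its errors in columns on which one row is heavy and many others are light. We show that each such $Y$ is witnessed by a few columns. We therefore need scores that remain valid after deleting all rows that are light or missing in those columns.

To obtain them, we compute leverage scores, sample a row, guess that it is deleted, split the rows accordingly, and recurse. Each correct guess extends either a linearly independent sequence of rows of $V$ or a triangular submatrix of $M$, so the recursion is shallow. The splitting groups rows by their distance to a span, an idea that Edwards and Varadarajan [8] used for covering integer points by slabs.

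**Outline of Proofs.** Section 3 constructs the probabilities. A right factor has $kn$ free parameters, which is too many for the usual sampling argument. In Section 4 we therefore preserve the cost only for factors of the form (1). Divide and conquer supplies the approximate solutions from which probabilities are computed. Reducing first the rows and then the columns leaves a matrix whose size is a power of $\Lambda$. On that matrix we can afford the polynomial-system method of [18]. Section 5 proves Theorem 3 by encoding graph vertices as orders of magnitude.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. We assume that $k,r,t\ge1$ and that $1/\varepsilon$ is an integer. Theorem 1 corresponds to the all-ones mask, for which $t=1$.

An *instance* consists of $A$ and weights

$$W_{ij}=\sqrt{\mu_i\nu_j}\,V_{ij}M_{ij},$$

where $V,M$ are as in Theorem 2 and the multipliers $\mu_i,\nu_j$ are positive rationals. Instances are closed under transposition, taking submatrices, and changing multipliers. The symbol $\Lambda$ always refers to the original input. Square roots occur only in the analysis.

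For $Y\in\mathbb R^{k\times n}$ put

$$f_i(Y)=\min_{x\in\mathbb R^k}\sum_jW_{ij}^2(A_{ij}-x\cdot y_j)^2,\qquad f(Y)=\sum_if_i(Y).$$

Then $\mathrm{OPT}=\inf_Yf(Y)$. We call a solution satisfying (2) an *$(\varepsilon,\zeta)$-solution*.

For vectors $z_1,\dots,z_m\in\mathbb R^K$ and $i\in I\subseteq[m]$, the leverage score is

$$\mathrm{lev}_i(z;I)=\max_{w}\frac{(z_i\cdot w)^2}{\sum_{l\in I}(z_l\cdot w)^2}=z_i^T\Big(\sum_{l\in I}z_lz_l^T\Big)^+z_i,$$

with $0/0=0$. The two expressions give the following properties.

- **(P1)** The scores in $I$ sum to at most $K$.
- **(P2)** Every positive semidefinite quadratic form $\psi$ satisfies $\psi(z_i)\le\mathrm{lev}_i(z;I)\sum_{l\in I}\psi(z_l)$.
- **(P3)** If $B\subseteq I$ has total score at most $1/2$, then $\sum_{l\in I\setminus B}(z_l\cdot w)^2\ge\frac12\sum_{l\in I}(z_l\cdot w)^2$ for all $w$. Hence $\mathrm{lev}_i(z;D)\le2\,\mathrm{lev}_i(z;I)$ whenever $i\in I\setminus B\subseteq D$.

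The supports of the columns of $M$ form a set system of VC dimension at most $t$, because a shattered set of rows yields a triangular submatrix of the same size. The same holds for the supports of the rows. The standard tools that we use are stated as Facts 1–5 in Appendix A.

## 3 The Sampling Probabilities

Set $\kappa=2\cdot3^r$. A tuple of columns $J=(j_1,\dots,j_s)$ is *visible* to row $i$ if $V_{ij}M_{ij}\ne0$ for all $j\in J$. For such a tuple let

$$D(i,J)=\{\,l:\ M_{lj}=1\text{ and }|V_{lj}|\ge|V_{ij}|/\kappa\text{ for all }j\in J\,\}.$$

This set contains $i$. We seek one score for row $i$ that dominates its leverage in all of these sets.

### 3.1 The Algorithm for Computing Scores

The input is $z_1,\dots,z_m\in\mathbb R^K$ and an integer $s\ge1$. The algorithm maintains $2s$ lists of row indices, $\beta_1,\dots,\beta_s$ and $\gamma_1,\dots,\gamma_s$. Each list assigns a *level* to each row $i$.

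- For a $\beta$-list, let $d$ be the Euclidean distance from row $i$ of $V$ to the span of the listed rows of $V$. The level is $0$ if $d<1/2$. Otherwise it is the integer $e\ge1$ with $2^{e-2}\le d<2^{e-1}$. Since $d\le\sqrt n\,\Delta$, there are at most $\Lambda$ nonzero levels.
- For a $\gamma$-list, the level is $1$ if some column $j$ has $M_{ij}=1$ and $M_{lj}=0$ for all listed $l$. Otherwise it is $0$.

We call the following procedure with $I=[m]$ and all lists empty.

1. Discard from $I$ every row that has level $0$ for some list. Partition the remaining rows into *classes* according to their $2s$ levels.
2. Record each class $I'$, and compute $p_l=\mathrm{lev}_l(z;I')$ for $l\in I'$.
3. For each class $I'$, find a set $R\subseteq I'$ that meets every set of the form
$$\{l\in I':|V_{lj}|<\theta\}\qquad\text{or}\qquad\{l\in I':M_{lj}=0\}\tag{3}$$
whose $p$-mass exceeds $1/(4s)$. Here $j\in[n]$ and $\theta>0$ are arbitrary.
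4. For each class $I'$, each $l\in R$, and each of the $2s$ lists, call the procedure on $I'$ with $l$ appended to that list.

The output is
$$q_i=2\sum_{\text{recorded }I'\ni i}\mathrm{lev}_i(z;I').$$

The sets (3) have VC dimension $O(r+t)$, and the total $p$-mass is at most $K$. By Fact 1, a sample of
$$\rho=O\big(Ks(r+t)\log(2Ks)\big)$$
rows, drawn proportionally to $p$, is a valid $R$ with probability at least $1/2$. If $p=0$, we take $R=\emptyset$. Validity is easy to check, since for each $j$ only the threshold $\theta=\min_{l\in R}|V_{lj}|$ matters. We resample until the check succeeds.

**Theorem 4** *The output satisfies $q_i\ge\mathrm{lev}_i(z;D(i,J))$ for every row $i$ and every $s$-tuple $J$ visible to $i$. Moreover, $\sum_iq_i\le F$ and the expected running time is at most $mnF$, where*
$$F=(2Ksrt\Lambda)^{O(s(r+t))}.$$
*If $V$ is all ones, the factor $\Lambda$ may be omitted.*

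### 3.2 Proof of Theorem 4

We first bound the size of the recursion. A row has nonzero level when it is appended to a list. Thus the rows of a $\beta$-list are linearly independent in $V$, and the rows of a $\gamma$-list are the rows of a triangular submatrix of $M$.

A row that survives step 1 extends each of these sequences. So in a call that records a class, every $\beta$-list has length less than $r$ and every $\gamma$-list has length less than $t$. Such a call has depth less than $s(r+t)$.

Each call creates at most $\Lambda$ classes. At the root, this holds because all lists are empty. In any other call, the input is a class of the parent and only one list has changed. If $V$ is all ones, each call creates at most one class.

Each class makes at most $2s\rho$ calls. Hence at most $(2s\rho\Lambda)^{s(r+t)}$ classes are recorded. By (P1), each contributes at most $2K$ to $\sum_iq_i$. Each call and each class takes expected time $mn\cdot\mathrm{poly}(Ksrt)$. This proves the bounds on the sum and on the time.

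Now fix $i$ and a visible tuple $J=(j_1,\dots,j_s)$. We say that a call is *consistent* if its input contains $i$ and, for every $a$,

$$|V_{lj_a}|<|V_{ij_a}|/\kappa\ \text{ for all }l\in\beta_a,\qquad M_{lj_a}=0\ \text{ for all }l\in\gamma_a .$$

**Lemma 1** *A consistent call does not discard $i$.*

*Proof.* For the list $\gamma_a$, the column $j_a$ shows that $i$ has level $1$.

Consider $\beta_a=(l_1,\dots,l_d)$, where $d\le r$, and write $j=j_a$. Let $g_1,\dots,g_d\in\mathbb R^n$ be the unnormalized Gram–Schmidt vectors of these rows of $V$.

The classes along a recursion path are nested. Hence $l_e,\dots,l_d,i$ all belong to the class from which $l_e$ was taken, and they have the same nonzero level for $(l_1,\dots,l_{e-1})$. Their distances to the span of that list are therefore at most $2\|g_e\|$. It follows that the coefficient of $g_e$ in each of these rows has absolute value at most $2$.

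Put $\eta=|V_{ij}|/\kappa$. Consistency gives
$$|g_e(j)|\le\eta+2\sum_{e'<e}|g_{e'}(j)|,$$
so $|g_e(j)|\le3^{e-1}\eta$ by induction. Let $g$ be the component of row $i$ of $V$ orthogonal to $g_1,\dots,g_d$. Then
$$|V_{ij}|\le\|g\|+2\sum_{e\le d}3^{e-1}\eta\le\|g\|+3^r\eta=\|g\|+\tfrac12|V_{ij}|.$$
Since $V_{ij}\ne0$, we have $|V_{ij}|\ge1$. Thus $\|g\|\ge1/2$, and the level of $i$ is nonzero. ∎

The root call is consistent. Take a consistent call of maximum depth, and let $I'$ be its class containing $i$, which exists by Lemma 1. The set $I'\setminus D(i,J)$ is the union of the $2s$ sets
$$\{l\in I':|V_{lj_a}|<|V_{ij_a}|/\kappa\},\qquad\{l\in I':M_{lj_a}=0\}\qquad(a\in[s]).$$

Suppose one of them had mass above $1/(4s)$. Then $R$ would contain one of its rows. Appending that row to the corresponding list would give a deeper consistent call, which is impossible.

So $I'\setminus D(i,J)$ has mass at most $1/2$. By (P3),
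$$\mathrm{lev}_i(z;D(i,J))\le2\,\mathrm{lev}_i(z;I')\le q_i .$$
This proves Theorem 4. ∎

### 3.3 Bounding the Cost of a Row

**Lemma 2** *Given any solution $X^*Y^*$ of cost $\Phi$, one can compute, in expected time $mn\Lambda^{\mathrm{poly}(krt)}$, numbers $\sigma_i\ge0$ with $\sum_i\sigma_i\le\Lambda^{\mathrm{poly}(krt)}$ such that*
$$f_i(Y)\le\sigma_i\,\big(f(Y)+\Phi\big)\qquad\text{for all }i\text{ and all }Y\in\mathbb R^{k\times n}.$$

*Proof.* Apply Theorem 4 to $z_l=\sqrt{\mu_l}\,x_l^*\in\mathbb R^k$, with $s=O(k(r+t)\log(2k))$ and a sufficiently large constant. For $w\in\mathbb R^n$ define
$$\|w\|_l^2=\sum_j\nu_jV_{lj}^2M_{lj}w_j^2,\qquad g_l(Y)=\min_x\|z_l^TY^*-x^TY\|_l^2 .$$
Thus $g_l$ is the function $f_l$ with $A$ replaced by $X^*Y^*$. We claim that
$$g_i(Y)\le2\kappa^2q_i\sum_lg_l(Y).\tag{4}$$

Fix $i$ and $Y$, and let $Z$ be the span of the rows of $Y$ and $Y^*$. Let $\pi_j$ be the leverage scores of the $n$ vectors
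$$\sqrt{\nu_j}\,V_{ij}M_{ij}\,(y_j,y_j^*)\in\mathbb R^{2k}.$$
They sum to at most $2k$, and $\pi_j>0$ implies $V_{ij}M_{ij}\ne0$. If they all vanish, then $g_i(Y)=0$ and (4) holds.

Otherwise, consider the sets of columns
$$B_l=\{j:\ M_{lj}=0\text{ or }|V_{lj}|<|V_{ij}|/\kappa\},\qquad l\in[m].$$
Write $V_{lj}=u_l\cdot v_j$ with $u_l,v_j\in\mathbb R^r$. The second condition is then a pair of linear inequalities in $u_l$, so this family has VC dimension $O(r+t)$. By Fact 1, there is an $s$-tuple $J$ in the support of $\pi$ that meets every $B_l$ with $\pi(B_l)>1/2$. This tuple is visible to $i$.

Let $l\in D(i,J)$. Then $B_l$ misses $J$, so $\pi(B_l)\le1/2$. By (P3), every $w\in Z$ satisfies
$$\|w\|_l^2\ge\kappa^{-2}\sum_{j\notin B_l}\nu_jV_{ij}^2M_{ij}w_j^2\ge\frac{\|w\|_i^2}{2\kappa^2}.\tag{5}$$

The function $\psi(z)=\min_x\|z^TY^*-x^TY\|_i^2$ is a positive semidefinite quadratic form on $\mathbb R^k$. We have $\psi(z_i)=g_i(Y)$, and (5) gives $\psi(z_l)\le2\kappa^2g_l(Y)$ for $l\in D(i,J)$. Now (P2) and Theorem 4 give (4).

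Let $e_l$ be the cost of row $l$ in $X^*Y^*$, so that $\sum_le_l=\Phi$. The triangle inequality gives $f_i\le2e_i+2g_i$ and $g_l\le2e_l+2f_l$. Combining these with (4),
$$f_i(Y)\le2e_i+8\kappa^2q_i\big(f(Y)+\Phi\big).$$
Take $\sigma_i=2e_i/\Phi+8\kappa^2q_i$, omitting the first term if $\Phi=0$. ∎

## 4 The Column-Row-Based Weighted Approximation

Let $c$ be as in Theorem 2, or as in Theorem 1 if $M$ is all ones, with sufficiently large constants. In particular $c\ge krt/\varepsilon$. All accuracy parameters used below are within a constant factor of $\varepsilon$, and rescaling $\varepsilon$ by a constant changes $c$ by a constant factor. We write $Q$ for any quantity bounded by $b^{O(1)}\Lambda^{\mathrm{poly}(c)}$.

Before sampling from scores on $m$ indices, we add $1/m$ to each score and round up to a power of two. A total $F$ then becomes at most $2F+2$, and the sampling weights have short bit length.

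### 4.1 Factors Based on Few Rows

Let $\mathcal Y$ be the set of right factors based on $c$ rows of a given instance. The corresponding set for a rescaled subset of its rows is contained in $\mathcal Y$, since the numbers $\omega_a$ in (1) absorb the rescaling.

**Lemma 3** *For all $X,Y$ and $\zeta>0$ there is $Y'\in\mathcal Y$ with*
$$\mathrm{cost}(XY')\le(1+\varepsilon)\,\mathrm{cost}(XY)+\zeta.$$
*If $X,Y$ are rational with entries of length $(mn)^{O(1)}Q$, then $Y'$ can be found in expected time $mnQ$.*

*Proof.* Write $V_{ij}=u_i\cdot v_j$, and put $z_i=\sqrt{\mu_i}\,u_i\otimes x_i\in\mathbb R^K$ with $K=kr$. For every $y\in\mathbb R^k$,
$$W_{ij}\,x_i\cdot y=\sqrt{\nu_j}\,M_{ij}\;z_i\cdot(v_j\otimes y).\tag{6}$$

Apply Theorem 4 to $z$, with $s=1$ and the all-ones matrix in place of $V$. We get scores $q_i$ of total $F=(2Kt)^{O(t)}$ such that
$$q_i\ge\mathrm{lev}_i\big(z;\{l:M_{lj}=1\}\big)\qquad\text{whenever }M_{ij}=1.\tag{7}$$
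If $M$ is all ones, we use ordinary leverage scores instead, and $F=O(K)$.

Sample $i_1,\dots,i_c$ independently with probabilities $q_i/F$, and set $\omega_a=F/(cq_{i_a})$. With probability at least $0.9$,
$$\sum_a\omega_aM_{i_aj}(z_{i_a}\cdot w)^2\ge\frac12\sum_iM_{ij}(z_i\cdot w)^2\qquad\text{for all }j,w.\tag{8}$$
For the all-ones mask this is Fact 3. In general it follows from (7) and Fact 2. The relevant sets $\{i:M_{ij}=1,\ |z_i\cdot w|\ge\sqrt{\theta q_i}\}$ have VC dimension $O(K+t)$, so $O(F^2(K+t))$ samples suffice.

The rest is the regression argument of [7]. Let $S$ be the matrix that samples the rows $i_a$ and scales them by $\sqrt{\omega_a}$. For column $j$, let $U_j$ be an orthonormal basis for the range of the matrix with rows $W_{ij}x_i^T$. Let $h_j$ be the component of $(W_{ij}A_{ij})_i$ orthogonal to this range. Then $\sum_j\|h_j\|^2\le\mathrm{cost}(XY)$.

By (6) and (8), $U_j^TS^TSU_j\succeq I/2$. The normal equations then show that any minimizer of the sampled regression for column $j$ has full cost at most
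$$\|h_j\|^2+4\|U_j^TS^TSh_j\|^2.$$
By (6) and (7), row $i$ of $U_j$ has squared norm at most $q_i$. Since $U_j^Th_j=0$, independence gives
$$\mathbf E\,\|U_j^TS^TSh_j\|^2\le\frac1c\sum_i\frac F{q_i}\,q_i\,h_j(i)^2=\frac Fc\|h_j\|^2.$$

Sum over $j$ and apply Markov's inequality, using $c\ge40F/\varepsilon$. With probability at least $0.8$, the minimum-norm solutions of the sampled regressions have total cost at most $(1+\varepsilon)\,\mathrm{cost}(XY)$. We check this inequality and resample until it holds.

These solutions are the limits of (1), with $\xi_a=x_{i_a}$, as $\lambda\to0$. A sufficiently small $\lambda$ therefore adds at most $\zeta$ to the cost. For rational data, a $\lambda$ of length polynomial in that of the data suffices, and repeated squaring from $1/2$ finds one. ∎

**Lemma 4** *For any positive numbers $\sigma_i$, the sets $\{i:f_i(Y)\ge\theta\sigma_i\}$, with $Y\in\mathcal Y$ and $\theta>0$, have VC dimension $O(ck(k+\Lambda))$.*

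*Proof.* Fix $i_1,\dots,i_c$. There remain $v=c(k+1)+2$ real parameters, including $\theta$. By Cramer's rule, each $y_j$ is a rational function of them, with degree $O(k)$ and a positive denominator.

The condition $f_i(Y)\ge\theta\sigma_i$ holds exactly when
$$\sum_jW_{ij}^2\binom{y_j}{A_{ij}}\binom{y_j}{A_{ij}}^{T}-\theta\sigma_i\,e_{k+1}e_{k+1}^T\succeq0.$$
This is determined by the signs of the principal minors. After clearing denominators, these are at most $2^{k+1}$ polynomials of degree $O(k^2n)$.

By Fact 4, the number of distinct sets, over all choices of $i_1,\dots,i_c$, is at most $m^c\,(O(2^kk^2mn))^v$. The VC dimension is at most the base-two logarithm of this number. ∎

### 4.2 Small Instances

The next lemma is the method of [18], with sampled rows and columns in place of Gaussian sketches.

**Lemma 5** *For an instance with at most $2N$ rows and $2N$ columns, an $(\varepsilon,\zeta)$-solution can be found deterministically in time $(2kN)^{O(ck)}c^{O(ck)}$ times a polynomial in the length of the input.*

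*Proof.* Start from a solution of cost at most $\mathrm{OPT}+\zeta$, and apply Lemma 3 and then its transpose. This shows that some solution based on $c$ columns and rows has cost at most $(1+\varepsilon)^2\,\mathrm{OPT}+7\zeta$.

Enumerate the at most $(2N)^{2c}$ choices of indices. For each choice, the cost is a rational function of $O(ck)$ parameters. After multiplying by the squared denominators, the condition $\mathrm{cost}<\theta$ becomes one strict polynomial inequality of degree $O(kN)$. Positivity of the parameters adds $2c+2$ strict inequalities.

Apply Fact 5 for $\theta=\zeta,(1+\varepsilon)\zeta,(1+\varepsilon)^2\zeta,\dots$ until some system is feasible. The resulting solution has cost at most $(1+\varepsilon)^3\,\mathrm{OPT}+14\zeta$. Rescaling $\varepsilon$ and $\zeta$ finishes the proof. ∎

### 4.3 The Algorithm for Reducing the Rows

Suppose that we have a subroutine for instances with at most $2N$ rows, where $N$ is specified below. Put $\varepsilon'=\varepsilon/20$ and $\zeta'=\zeta/20$. Let $\mathcal Y$ be the family for the current instance and accuracy $\varepsilon'$.

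1. If there are at most $2N$ rows, return the subroutine's $(\varepsilon,\zeta)$-solution.
2. Split the rows into two halves, and recursively find an $(\varepsilon,\zeta)$-solution for each.
3. In each half, compute the scores of Lemma 2 from its solution. Sample and reweight $N$ rows as in Fact 2.
4. Use the subroutine to find an $(\varepsilon',\zeta')$-solution for the union of the two samples.
5. Apply Lemma 3 to this sampled instance, with parameters $\varepsilon',\zeta'$, to obtain $Y\in\mathcal Y$.
6. Return $Y$ and the best left factor $X$ for it, computed by one regression per row.

Choose $N$ so that Fact 2 applies in step 3 to all of $\mathcal Y$, with accuracy $\varepsilon'/3$ and failure probability $1/(C_0mn)$. Here $m,n$ are the original dimensions and $C_0$ is a large constant. By Lemmas 2 and 4, we may take
$$N=\Lambda^{\mathrm{poly}(krt)}\,\mathrm{poly}(c).\tag{9}$$

**Lemma 6** *If all samplings and subroutine calls succeed, the algorithm returns an $(\varepsilon,\zeta)$-solution.*

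*Proof.* We use induction on the number of rows. Let $f^{(1)},f^{(2)}$ be the cost functions of the halves. The solution for half $h$ has cost $\Phi_h\le2f^{(h)}(Y)+\zeta$ for every $Y$. By Lemma 2 and Fact 2, the sampling error in that half is at most
$$\frac{\varepsilon'}3\big(f^{(h)}(Y)+\Phi_h\big)\le\varepsilon'f^{(h)}(Y)+\frac{\varepsilon'\zeta}3 .$$
Hence the cost function $\tilde f$ of the sampled instance satisfies
$$|\tilde f(Y)-f(Y)|\le\varepsilon'f(Y)+\zeta'\qquad\text{for all }Y\in\mathcal Y.\tag{10}$$

Let $T(x)=(1+\varepsilon')x+\zeta'$. Apply Lemma 3, with a small additive tolerance, to a solution whose cost is close enough to $\mathrm{OPT}$. This gives $Y^\dagger\in\mathcal Y$ with $f(Y^\dagger)\le T(\mathrm{OPT})$. By (10), the optimum of the sampled instance is at most $T^2(\mathrm{OPT})$.

Steps 4 and 5 then give $\tilde f(Y)\le T^4(\mathrm{OPT})$. Since $Y\in\mathcal Y$, we may use (10) again:
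$$f(Y)\le\frac{T^4(\mathrm{OPT})+\zeta'}{1-\varepsilon'}\le\frac{(1+\varepsilon')^4}{1-\varepsilon'}\,(\mathrm{OPT}+5\zeta')\le(1+\varepsilon)\,\mathrm{OPT}+\zeta.\qquad∎$$

### 4.4 Proof of Theorems 1 and 2

We use the algorithm of Section 4.3 twice, with one value of $N$ large enough for both uses.

First take an instance with at most $2N$ rows and $n$ columns. Apply the algorithm to its transpose, with Lemma 5 as the subroutine. By (9), each of the $O(n)$ subroutine calls takes time $Q$. The recursion has depth $O(\log n)$, so the total expected time is $nQ$.

Now use this procedure as the subroutine for the original instance. There are $O(m)$ subroutine calls. The remaining work is $mnQ$ on each of $O(\log m)$ levels. The total expected time is therefore $mnQ$. There are $O(mn)$ samplings that can fail, so all of them succeed with probability at least $0.9$.

Run this with parameters $\varepsilon/10$ and $\zeta/10$. With the same parameters, apply Lemma 3 to replace $Y$, and then its transpose to replace $X$ while keeping the new $Y$ fixed. The result is an $(\varepsilon,\zeta)$-solution based on $c$ columns and rows.

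Stopping at ten times the expected running time leaves success probability at least $0.8$. We repeat $O(\log(2/\delta))$ times and keep the cheapest solution.

It remains to bound the lengths of the numbers. A recursive solution affects its parent only through the rounded scores, so lengths do not accumulate over the recursion. Every computed factor comes from an output of Lemma 5 by a bounded number of regressions and applications of Lemma 3. Each of these increases lengths polynomially. Thus all numbers have length $(mn)^{O(1)}Q$, which is the condition in Lemma 3 and also gives the stated bit complexity. ∎

## 5 The Lower Bound

### 5.1 The Construction

We reduce from deciding whether a graph on the vertex set $[h-1]$ has a clique of size $p$, where $2\le p<h$. This problem is W[1]-hard. Under the randomized Exponential Time Hypothesis it has no randomized algorithm with running time $f(p)h^{o(p)}$ [6].

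**Threshold clauses.** Introduce $2p$ variables $\tau_a,\bar\tau_a\in\{0,\dots,h\}$, for $a\in[p]$, and the following clauses.

- For each $a$, the unit clauses $\tau_a\ge1$ and $\tau_a\le h-1$.
- For each $a$ and $0\le e<h$, the clause $(\tau_a\le e)\vee(\bar\tau_a\le h-e-1)$.
- For $a<a'$ and each ordered pair $(e,e')$ of equal or nonadjacent vertices, the clause
$$(\tau_a\ge e+1)\vee(\bar\tau_a\ge h-e+1)\vee(\tau_{a'}\ge e'+1)\vee(\bar\tau_{a'}\ge h-e'+1).$$

A clique $\tau_1,\dots,\tau_p$ satisfies all clauses, with $\bar\tau_a=h-\tau_a$. Conversely, the first two groups force $\tau_a\in[h-1]$ and $\bar\tau_a\le h-\tau_a$. The third group then forces the $\tau_a$ to form a clique.

Rename the variables $\tau_v$, for $v\in[2p]$. Each clause involves at most four distinct variables. It is either *positive*, of the form $\bigvee_v(\tau_v\ge d_v)$, or *negative*, of the form $\bigvee_v(\tau_v\le d_v)$, with $0\le d_v\le h$.

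**The matrices.** There are $k=4p$ *base* columns, labeled $v^+$ and $v^-$, and two *extra* columns, so $n=k+2$. There are three rows per variable and one per clause, so $h\le m=O(p^2h^2)$. Put
$$g=2^m mn,\qquad\Gamma=200kg^3,\qquad\eta=\Gamma^{-2h-2}.$$

Each entry has a target $A_{ij}$ and a tolerance $\theta_{ij}$, written $A_{ij}\pm\theta_{ij}$ below. Base entries that are not listed are $0\pm\eta$.

| Row | Base entries | First extra | Second extra |
|---|---|---|---|
| unit row $v^+$ | $1\pm\eta$ at $v^+$ | $0\pm\Gamma^h$ | $0\pm\eta$ |
| unit row $v^-$ | $1\pm\eta$ at $v^-$ | $1\pm\eta$ | $0\pm1$ |
| product row $v$ | $1\pm\eta$ at $v^+$; $0\pm\Gamma^h$ at $v^-$ | $0\pm\eta$ | $0\pm1$ |
| positive clause | $0\pm\Gamma^{-d_v}$ at $v^+$, for $v$ in the clause | $1\pm\eta$ | $0\pm1$ |
| negative clause | $0\pm\Gamma^{d_v}$ at $v^-$, for $v$ in the clause | $0\pm\Gamma^h$ | $1\pm\eta$ |

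Set $W_{ij}=\Gamma^h/\theta_{ij}$. These are positive integers of size at most $\Gamma^{3h+2}=2^{O(m^2)}$.

### 5.2 Proof of Theorem 3

**Lemma 7** *If the clauses are satisfiable, then some $L$ of rank at most $k$ has $|L_{ij}-A_{ij}|\le\theta_{ij}$ for all $i,j$.*

*Proof.* Given a satisfying assignment, define $y,y'\in\mathbb R^k$ by
$$y_{v^+}=\Gamma^{\tau_v},\qquad y_{v^-}=1,\qquad y'_{v^+}=0,\qquad y'_{v^-}=\Gamma^{-\tau_v}.$$
Every row of $L$ will have the form $(z,\ z\cdot y,\ z\cdot y')$, so $L$ has rank at most $k$. Let $e_{v^\pm}$ denote the coordinate vectors, and choose $z$ as follows.

- For a unit row, take $z=e_{v^\pm}$.
- For a product row, take $z=e_{v^+}-\Gamma^{\tau_v}e_{v^-}$.
- For a positive clause satisfied by $v$, take $z=\Gamma^{-\tau_v}e_{v^+}$.
- For a negative clause satisfied by $v$, take $z=\Gamma^{\tau_v}e_{v^-}$.

Each entry is then within the tolerance in the table. ∎

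**Lemma 8** *If some $L$ of rank at most $k$ has $|L_{ij}-A_{ij}|\le g\,\theta_{ij}$ for all $i,j$, then the clauses are satisfiable.*

*Proof.* Let $G$ be the block of $L$ in the unit rows and base columns. In the maximum row-sum norm, $\|G-I\|\le kg\eta\le1/2$. Hence $G$ is invertible, and the base columns span the column space of $L$.

So there are $y,y'$ such that every row of $L$ has the form $(z,z\cdot y,z\cdot y')$. The unit rows give $\|y\|_\infty,\|y'\|_\infty\le2g\Gamma^h$.

Each row thus satisfies two linear equations. If we replace every entry of tolerance $\eta$ by its target, these equations hold up to an error of at most
$$kg\eta\cdot2g\Gamma^h+g\eta\le\vartheta:=\Gamma^{-h-1}.$$

The unit rows now give $|y_{v^-}-1|\le\vartheta$ and $|y'_{v^+}|\le\vartheta$. Let $w$ be the entry of product row $v$ in column $v^-$. That row gives
$$|y_{v^+}+w\,y_{v^-}|\le\vartheta,\qquad|y'_{v^+}+w\,y'_{v^-}|\le g+\vartheta.$$
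Therefore $|y_{v^+}|\le2|w|+\vartheta$ and $|w\,y'_{v^-}|\le g+2\vartheta$. It follows that
$$|y_{v^+}y'_{v^-}|\le2g+4\vartheta+2g\Gamma^h\vartheta\le3g.\tag{11}$$

Let $\tau_v$ be the largest $d\in\{0,\dots,h\}$ with $|y_{v^+}|\ge\Gamma^d/(8g)$, or $0$ if there is none.

The row of a positive clause gives $1-\vartheta\le\sum_vg\Gamma^{-d_v}|y_{v^+}|$, a sum of at most four terms. So some $v$ has $|y_{v^+}|\ge\Gamma^{d_v}/(8g)$, and hence $\tau_v\ge d_v$.

In the same way, the row of a negative clause gives some $v$ with $|y'_{v^-}|\ge\Gamma^{-d_v}/(8g)$. By (11) and $\Gamma>192g^3$,
$$|y_{v^+}|\le24g^2\Gamma^{d_v}<\Gamma^{d_v+1}/(8g).$$
Hence $\tau_v\le d_v$, and all clauses are satisfied. ∎

If the graph has a $p$-clique, Lemma 7 gives $\mathrm{OPT}\le mn\Gamma^{2h}$. Otherwise, by Lemma 8, every solution has cost greater than
$$g^2\Gamma^{2h}>2^m\,mn\,\Gamma^{2h}+1.$$
An algorithm with the guarantee in Theorem 3 therefore decides the clique problem. The reduction takes polynomial time, with $k=4p$ and $m=h^{O(1)}$. Both assertions of the theorem follow. ∎

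## 6 Concluding Remarks

For low-rank weights of polynomial range, and for masks of bounded triangular rank, a near-optimal rank-$k$ approximation can be expressed through a few actual columns and rows and found in fixed-parameter time. For low-rank weights of unrestricted range, approximation is W[1]-hard. The exponents in our running times are large, and we make no claim of practicality. Several questions remain.

- What is the optimal exponent of $\log\Delta$? Our bounds leave a gap between linear and polynomial growth in $k+r$.
- Can the exponent in Theorem 2 be made polynomial in $t$?
- Can the algorithm be derandomized, or extended to weighted entrywise $\ell_p$ error?

## A Review of Sampling and Algebraic Tools

Sets defined by one inequality that is affine in $d$ parameters have VC dimension $O(d)$. A fixed Boolean combination of a bounded number of families, each of VC dimension at most $d$, has VC dimension $O(d)$ [4].

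**Fact 1** [12] *Consider a family of VC dimension $d\ge1$, a probability distribution, and $\eta\in(0,1]$. With probability at least $1/2$, a sample of $O((d/\eta)\log(2/\eta))$ independent points meets every set in the family that has probability at least $\eta$.*

**Fact 2** [15, 11] *Suppose that $0\le f_i(y)\le\sigma_iG(y)$ for all $i$ and all $y$ in some set, where $\sigma_i>0$ and $F=\sum_i\sigma_i\ge1$. Suppose that the sets $\{i:f_i(y)\ge\theta\sigma_i\}$, over all $y$ and $\theta>0$, have VC dimension at most $d$. Draw $N=O(F^2(d+\log(2/\delta))/\varepsilon^2)$ independent indices $i_a$ with probabilities $\sigma_i/F$. Then, with probability at least $1-\delta$,*
$$\Big|\sum_{a=1}^N\frac{F}{N\sigma_{i_a}}f_{i_a}(y)-\sum_if_i(y)\Big|\le\varepsilon\,G(y)\qquad\text{for all }y.$$

This form follows directly from the VC approximation theorem [14]. That theorem makes the empirical probability of every such set accurate to within $\varepsilon/F$. Integrating over $\theta\in(0,G(y)]$ and multiplying by $F$ gives the claim.

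**Fact 3** [20] *Let $z_i\in\mathbb R^K$, let $q_i\ge\mathrm{lev}_i(z;[m])$ be positive, and let $F=\sum_iq_i\ge1$. Draw $c\ge C F\log(2K)$ independent indices with probabilities $q_i/F$, where $C$ is an absolute constant. Then, with probability at least $0.9$,*
$$\sum_{a=1}^c\frac F{cq_{i_a}}z_{i_a}z_{i_a}^T\succeq\frac12\sum_iz_iz_i^T.$$

**Fact 4** [17] *A collection of $P$ real polynomials of degree at most $D$ in $v$ variables realizes at most $(O(PD))^v$ sign patterns in $\{-,0,+\}^P$.*

**Fact 5** ([3, Theorem 4.1.2 and its proof]; see also [19]) *Consider $P$ strict polynomial inequalities of degree at most $D$ in $v$ variables, with integer coefficients of length at most $B$. In $(2PD)^{O(v)}B^{O(1)}$ bit operations one can decide whether they have a real solution and, if so, find a rational one.*
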